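\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}

\title{\bf Nonparametric $M$-estimation for right censored ergodic data without conditional small ball assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the kernel $M$-estimator of a robust regression function when the response is right censored and the data are stationary and ergodic. Its known strong rate and central limit theorem rest on an expansion of the probability, given the past, that the covariate falls in a small ball. We remove this assumption. For every ergodic covariate sequence we prove an almost sure error bound, uniform in the bandwidth, with $\log\log n$ in place of $\log n$. The rate exponents of the independent case are attainable if and only if hitting times of small balls obey a logarithm law. Our main result is that, on average over the logarithm of the sample size and the bandwidth exponent, the studentized estimator is asymptotically normal if and only if its window is nonempty with probability tending to one. Examples show that neither average can be dropped. Normality along all sample sizes holds under a one-sided condition, which covers the earlier setting and almost every point for any absolutely regular covariate with a density.
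\end{abstract}

\section{Introduction}

Let $T$ be a real response and $X$ a covariate in $\R^d$. Given a bounded nondecreasing function $\psi$, the $\psi$-regression $\theta_\psi(x)$ is the root in $t$ of
\[
\E[\psi(T-t)\mid X=x]=0 .
\]
The conditional median and Huber's location parameter are the usual examples. A kernel $M$-estimator solves the same equation with a locally weighted average in place of the conditional expectation.

For complete independent data, \citet{Ha84} proved a law of the iterated logarithm for this estimator, and \citet{DE09} obtained iterated logarithm bounds for kernel regression that are uniform in the bandwidth. \citet{CH86} treated mixing data. With a censored response, \citet{EV08} studied regression under $\alpha$-mixing, and \citet{ALO19} studied robust regression for independent functional data.

Ergodicity is much weaker than mixing. It can suffice for consistency \citep{YGKM99}, but rates require more structure. \citet{CLO16}, henceforth CLO, considered censored ergodic data whose scores are martingale differences. For a bandwidth $h_n$ and a H\"older exponent $\alpha$, their Theorems 3.5 and 3.8 give the rate
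\begin{equation}\label{old}
O_{a.s.}\Big(h_n^{\alpha}+\sqrt{\log n/(nh_n^d)}\Big)
\end{equation}
and asymptotic normality (see Remark \ref{rem:ass} for the bias exponent). Their assumption (A1) is that, for the ball $S_r$ of radius $r$ around $x$,
\begin{equation}\label{A1}
\PP(X_i\in S_r\mid\text{past})\sim f_i(x)r^d,\qquad \PP(X_i\in S_r)\sim f(x)r^d\qquad(r\to0),
\end{equation}
with bounded random coefficients $f_i(x)$. Their assumption (A2) concerns the Ces\`aro means of these coefficients. Conditions of this kind are standard for ergodic data; see \citet{LL10}, \citet{GLS13} and \citet{CK15}. They exclude deterministic dynamics, and also the autoregression with Bernoulli innovations that CLO use in their simulations.

Without such conditions, error bounds in terms of the random occupation of the window were given by \citet{Gu00} and \citet{DG11}. The latter paper, the closest to ours in generality, treats uncensored regression with martingale errors. It proves adaptive bounds in probability with a logarithmic factor, and uses $\beta$-mixing to turn them into deterministic rates. Limit laws are more delicate, because future covariates may depend on past errors. The usual remedy, which goes back to \citet{LW82}, is to assume that the information divided by a deterministic sequence converges. This is the role of \eqref{A1} in the central limit theorem.

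We keep the estimator of CLO and their martingale assumption, drop (A1) and (A2), and allow a nonsmooth $\psi$. We prove the following.
\begin{itemize}
\item An almost sure bound holds for every ergodic covariate sequence (Theorem \ref{th:as}). In the setting of CLO it replaces $\log n$ in \eqref{old} by $\log\log n$, the exact order for independent data.
\item The rates $n^{-\alpha/(2\alpha+s)+o(1)}$ are attainable for all $\alpha$, by this or any other estimator, exactly when $S_r$ is hit within time $r^{-s-o(1)}$ (Theorem \ref{th:rate}).
\item An averaged form of the same condition is necessary and sufficient for asymptotic normality at most sample sizes and bandwidths (Theorem \ref{th:main}). No stability of the occupation is assumed. To our knowledge this is new even for the uncensored Nadaraya--Watson estimator.
\item Normality along all sample sizes holds under a one-sided condition much weaker than \eqref{A1} (Theorem \ref{th:all}).
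\end{itemize}

The key observation is that, by stationarity, the estimator is asymptotically normal whenever two consecutive samples of size $n$ occupy the window about equally. An entropy inequality shows that they do so at most scales. Finding good scales from a telescoping quantity is a familiar device; compare the square function estimates of \citet{JKRW98} and the entropy decrement argument of \citet{Ta16}. We also use standard time-uniform supermartingale bounds \citep{HRMS21}, chaining with brackets \citep{vdG95} and the counting process treatment of the Kaplan--Meier estimator \citep{Gi80}.

Section \ref{sec:model} defines the model and the estimator. Section \ref{sec:main} lists the assumptions and states the results. Examples and counterexamples are given in Section \ref{sec:ex}, and the proofs in Section \ref{sec:proofs}.

\section{Robust regression under right censoring}\label{sec:model}

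Let $(X_i,T_i)_{i\in\mathbb Z}$ be a stationary ergodic sequence in $\R^d\times\R$, and let $\mu$ be the law of $X_1$. The censoring times $C_i\in\R\cup\{\infty\}$ are i.i.d.\ and independent of this sequence. Their survival function $\Gb$ is continuous on $\R$, and we set $\Gb(\infty)=\PP(C_1=\infty)$. We observe
\[
X_i,\qquad Y_i=\min(T_i,C_i),\qquad \delta_i=\one\{T_i\le C_i\},\qquad 1\le i\le n .
\]
With $R_n(t)=\#\{i\le n:Y_i\ge t\}$, the left-continuous Kaplan--Meier estimator of $\Gb$ is
\[
\Gb_n(t)=\prod_{i\le n:\ \delta_i=0,\ Y_i<t}\Big(1-\frac1{R_n(Y_i)}\Big).
\]
It is positive at every observation.

Fix a point $x$ in the support of $\mu$ with $\mu\{x\}=0$. For a kernel profile $k$ and a bandwidth $h$, put
\[
K_i=K_i(h)=k(\|X_i-x\|/h),\qquad W_n(h)=\sum_{i=1}^nK_i,\qquad V_n(h)=\sum_{i=1}^nK_i^2,
\]
where $\|\cdot\|$ is the Euclidean norm. The score
\[
U_n(h,t)=\sum_{i=1}^nK_i\,\frac{\delta_i\,\psi(Y_i-t)}{\Gb_n(Y_i)}
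\]
is nonincreasing in $t$. The estimator of $\theta=\theta_\psi(x)$ is
\[
\wh\theta_n(h)=\inf\{t:U_n(h,t)\le0\}.
\]
We only use the facts that $U_n(h,t)>0$ implies $\wh\theta_n(h)\ge t$ and that $U_n(h,t)<0$ implies $\wh\theta_n(h)\le t$.

\section{Main results}\label{sec:main}

Let $S_r$ be the closed ball of radius $r$ around $x$. Its occupation count and hitting time are
\[
L_n(r)=\#\{1\le i\le n:X_i\in S_r\},\qquad \tau_r=\min\{i\ge1:X_i\in S_r\}.
\]
Let $\mathcal G_{i-1}$ be generated by $(X_j,T_j)_{1\le j<i}$ and $X_i$. In the following assumptions, $\mathcal V$ is a neighbourhood of $x$ and $\Theta$ is a neighbourhood of $\theta$.

\begin{itemize}
\item[\bf(H1)] There is $\zeta\le\operatorname{ess\,sup}T_1$ such that $T_1\le\zeta$ a.s.\ on $\{X_1\in\mathcal V\}$ and $g:=\Gb(\zeta)>0$.
\item[\bf(H2)] The function $k:[0,\infty)\to[0,1]$ is Lipschitz, vanishes on $[1,\infty)$, and $k(0)>0$. We fix $c_0\in(0,1)$ with $k\ge c_0$ on $[0,c_0]$.
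\item[\bf(H3)] The function $\psi$ is bounded and nondecreasing, and $\E[\psi(T_i-t)\mid\mathcal G_{i-1}]=\Psi(X_i,t)$ a.s.\ for $i\ge1$ and $t\in\Theta$. The function $\Psi(x,\cdot)$ vanishes at $\theta$ and has derivative $-\Gamma<0$ there. For some $\alpha,A_0>0$,
\[
|\Psi(u,t)-\Psi(x,t)|\le A_0\|u-x\|^\alpha\qquad(u\in\mathcal V,\ t\in\Theta).
\]
\item[\bf(H4)] For $i\geq1$, $\E[\psi^2(T_i-\theta)/\Gb(T_i)\mid\mathcal G_{i-1}]=\MM(X_i)$ a.s.\ on $\{X_i\in\mathcal V\}$, where $\MM$ is continuous at $x$ and $\MM(x)>0$.
\end{itemize}

\begin{remark}\label{rem:ass}
None of these assumptions restricts the dynamics of the covariate. Condition (H1) follows from the positivity of $\Gb$ at the right endpoint of $T$, which the proofs of CLO use. Conditions (H2)--(H4) follow from their (A4)--(A8) when the limit variance is nonzero. CLO print the bias as $h_n^{d\alpha}$, but their H\"older condition gives $h_n^\alpha$, and the regression function $\|u-x\|^\alpha$ shows that this order is exact. We read their rate and their undersmoothing condition accordingly.
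\end{remark}

Some statements involve a one-sided substitute for \eqref{A1}. With $\mathcal H_i=\sigma(X_j:j\le i)$, let
\[
\kappa(x)=\sup_{m\ge1}\ \E\Big[\liminf_{r\to0}\frac{\PP(X_m\in S_r\mid\mathcal H_0)}{\mu(S_r)}\Big].
\]
Fatou's lemma gives $\kappa(x)\le1$. We call $\mu$ \emph{doubling at $x$} if $\mu(S_{2r})=O(\mu(S_r))$ as $r\to0$. In the setting of CLO, $\mu$ is doubling at $x$ and $\kappa(x)=1$; see Section \ref{sec:cov}.

\subsection{Strong consistency with rate}

Write $\ell_n(h)=\log\log(n/h)$.

\begin{theorem}\label{th:as}
Assume (H1)--(H3). There are constants $A,h_0>0$ such that almost surely, for all large $n$ and simultaneously for all $h\le h_0$ with $W_n(h)\ge A\ell_n(h)$,
\[
|\wh\theta_n(h)-\theta|\le A\Big(h^\alpha+\sqrt{\ell_n(h)/W_n(h)}\Big).
\]
\end{theorem}

The bandwidth may thus depend on the data. For instance, minimize the bound over $h\in\{1,2^{-1},\dots,2^{-n}\}$. The minimum tends to zero by the ergodic theorem, so the resulting estimator is strongly consistent for every ergodic covariate sequence.

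\begin{corollary}\label{cor:as}
Assume (H1)--(H3), that $\mu$ is doubling at $x$, and that $\kappa(x)>0$. If $h_n\to0$, $\log(1/h_n)=O(\log n)$ and $n\mu(S_{h_n})/\log\log n\to\infty$, then
\[
\wh\theta_n(h_n)-\theta=O_{a.s.}\Big(h_n^\alpha+\sqrt{\frac{\log\log n}{n\mu(S_{h_n})}}\Big).
\]
\end{corollary}

The next theorem identifies the covariate sequences that allow the usual exponents.

\begin{theorem}\label{th:rate}
Fix a stationary ergodic sequence $(X_i)$ and $s>0$. The following are equivalent.
\begin{itemize}
\item[(i)] The hitting times satisfy
\begin{equation}\label{loglaw}
\limsup_{r\to0}\frac{\log\tau_r}{\log(1/r)}\le s\quad\text{a.s.}
\end{equation}
\item[(ii)] In every model with these covariates that satisfies (H1)--(H3), the estimator $\wh\theta_n=\wh\theta_n(n^{-1/(2\alpha+s)})$ satisfies
\begin{equation}\label{exponent}
|\wh\theta_n-\theta|\le n^{-\alpha/(2\alpha+s)+o(1)}\quad\text{a.s.}
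\end{equation}
\item[(iii)] For each $\alpha\in(0,1)$, some sequence of estimators of $\theta=f(x)$ satisfies \eqref{exponent} in all uncensored models $T_i=f(X_i)+\varepsilon_i$, where $f$ is $\alpha$-H\"older and the $\varepsilon_i$ are i.i.d.\ uniform on $[-1,1]$ and independent of the covariates.
\end{itemize}
\end{theorem}

\subsection{Asymptotic normality}

Let $\sigma^2=\MM(x)/\Gamma^2$ and
\[
Z_n(h)=\frac{W_n(h)}{\sigma\sqrt{V_n(h)}}\,\big(\wh\theta_n(h)-\theta\big),\qquad
\Delta(n,h)=\sup_z|\PP(Z_n(h)\le z)-\Phi(z)| .
\]
Here $\Phi$ is the standard normal distribution function, and $Z_n(h)=0$ when the expression is undefined or infinite. We begin with a criterion that involves no deterministic norming.

\begin{proposition}\label{pr:crit}
Assume (H1)--(H4). Let $(n,h)$ run through a deterministic sequence with $n\to\infty$ and $h\to0$. Suppose that $W_n(h)=O_{\PP}(V_n(h))$ and that, in probability,
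\[
V_n(h)\to\infty,\qquad h^{2\alpha}V_n(h)\to0,\qquad V_{2n}(h)/V_n(h)\to2 .
\]
Then $Z_n(h)\toD\mathcal N(0,1)$.
\end{proposition}

Its first consequence contains the central limit theorem of CLO.

\begin{theorem}\label{th:all}
Assume (H1)--(H4), that $\mu$ is doubling at $x$, and that $\kappa(x)=1$. If $n\mu(S_{h_n})\to\infty$ and $nh_n^{2\alpha}\mu(S_{h_n})\to0$, then
\[
Z_n(h_n)\toD\mathcal N(0,1)\qquad\text{and}\qquad
\frac{\sqrt n\,\E K_1(h_n)}{\sqrt{\E K_1^2(h_n)}}\big(\wh\theta_n(h_n)-\theta\big)\toD\mathcal N(0,\sigma^2).
\]
\end{theorem}

We now make no assumption on conditional laws. Suppose only that $\mu$ has a local dimension at $x$:
\begin{equation}\label{dim}
\lim_{r\to0}\frac{\log\mu(S_r)}{\log r}=s\in(0,\infty).
\end{equation}
The relevant bandwidths are $h=n^{-\gamma}$ with $\gamma\in\mathcal I=(1/(s+2\alpha),1/s)$. In this range the expected number of points in the window diverges and the estimator is undersmoothed. Let $\nu_N$ be the law of a pair $(n,\gamma)$ in which $n\in\{2,\dots,N\}$ has weights proportional to $1/n$ and $\gamma$ is independent and uniform on $\mathcal I$.

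\begin{theorem}\label{th:main}
Assume (H1)--(H4) and \eqref{dim}. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\epsilon>0$, $\ U^{-1}\int_0^U\PP\big(\tau_{e^{-u}}>e^{(s+\epsilon)u}\big)\,du\to0$ as $U\to\infty$.
\item[(ii)] $\int\PP\big(L_n(n^{-\gamma})=0\big)\,d\nu_N\to0$ as $N\to\infty$.
\item[(iii)] $\int\Delta(n,n^{-\gamma})\,d\nu_N\to0$ as $N\to\infty$.
\end{itemize}
\end{theorem}

Statement (iii) says that $\int_{\mathcal I}\Delta(n,n^{-\gamma})\,d\gamma\to0$ along a set of integers of logarithmic density one. In this averaged sense, an empty window is the only obstruction to normality. Since \eqref{loglaw} implies (i), Theorems \ref{th:rate} and \ref{th:main} also show that whenever some estimators attain the exponents of the independent case, the kernel $M$-estimator satisfies (iii).

\subsection{Confidence intervals}

For differentiable $\psi$, put $\wh\sigma_n=\wh\MM_n^{1/2}/\wh\Gamma_n$, where
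\[
\wh\MM_n=\frac1{W_n}\sum_{i=1}^nK_i\frac{\delta_i\psi^2(Y_i-\wh\theta_n)}{\Gb_n(Y_i)^2},\qquad
\wh\Gamma_n=\frac1{W_n}\sum_{i=1}^nK_i\frac{\delta_i\psi'(Y_i-\wh\theta_n)}{\Gb_n(Y_i)} .
\]

\begin{corollary}\label{cor:ci}
If $\psi'$ is bounded and uniformly continuous, then Proposition \ref{pr:crit} and Theorems \ref{th:all} and \ref{th:main} remain true with $\wh\sigma_n$ in place of $\sigma$ in the definition of $Z_n$.
\end{corollary}

This gives the interval $\wh\theta_n\pm z\,\wh\sigma_n\sqrt{V_n}/W_n$, where $z$ is a normal quantile. It requires no estimate of a density or of a small ball probability. Its coverage tends to the nominal level along all $n$ under Theorem \ref{th:all}, and in $\nu_N$-probability under Theorem \ref{th:main}(i).

\section{Examples}\label{sec:ex}

\subsection{Covariate sequences covered by the results}\label{sec:cov}

\emph{The setting of CLO.} Their proofs use \eqref{A1} with $f(x)>0$ and a remainder that is uniform in $i$ and in the sample point. The ratios $\PP(X_i\in S_r\mid\text{past})/\mu(S_r)$ are then uniformly Cauchy as $r\to0$. By stationarity, martingale convergence and a further conditioning, the same holds for $\PP(X_1\in S_r\mid\mathcal H_0)/\mu(S_r)$. The limit has mean one, so $\kappa(x)=1$. Doubling is clear, and (A2) is not needed.

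\medskip
\emph{Absolute regularity and conditional densities.} Let $a_m$ be the expected mass of the part of $\PP(X_m\in\cdot\mid\mathcal H_0)$ that is absolutely continuous with respect to $\mu$. By the Besicovitch differentiation theorem \citep[Chapter 2]{Ma95}, the ratio in the definition of $\kappa$ converges, for $\mu$-a.e.\ $x$, to the density of this part. Fubini's theorem gives $\int\kappa\,d\mu\ge\sup_ma_m$. Hence $\kappa=1$ $\mu$-a.e.\ in two cases:
\begin{itemize}
\item $(X_i)$ is $\beta$-mixing, however slowly, since $1-a_m$ is at most the $m$th mixing coefficient;
\item for some $m$, $X_m$ has a conditional Lebesgue density given $\mathcal H_0$, which need not be bounded or continuous, since then $a_m=1$.
\end{itemize}
If $\mu$ has a density, it is also doubling $\mu$-a.e. Corollary \ref{cor:as} and Theorem \ref{th:all} then apply at almost every point.

\medskip
\emph{Autoregression with Bernoulli innovations.} Let $X_i=0.4X_{i-1}+\eta_i$ with fair coins $\eta_i\in\{0,1\}$. Then $\mu$ is a Cantor measure, and $\mu(S_r)\asymp r^s$ on its support, with $s=\log2/\log2.5$. Truncate $X_i=\sum_{j\ge0}0.4^j\eta_{i-j}$ after $m=O(\log n)$ terms, with error at most $n^{-3}$. For $h=n^{-\gamma}$ and $\gamma\in\mathcal I$, this changes $V_n$ by $o(1)$. The truncated sum has $m$-dependent terms in $[0,1]$, so its variance is at most $2m$ times its mean. Since $\E W_n\asymp\E V_n\asymp n^{1-s\gamma}$, Proposition \ref{pr:crit} applies along all $n$, at every point of the support.

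\medskip
\emph{Deterministic dynamics.} Let $(X_i)$ be the orbit of a measure preserving map whose correlations decay superpolynomially for Lipschitz observables. \citet{Ga07} proved that \eqref{dim} then implies $\log\tau_r/\log(1/r)\to s$ a.s., so Theorems \ref{th:rate} and \ref{th:main} apply. They also apply to badly approximable rotations, which are not mixing and have $\tau_r=O(1/r)$. On the other hand, \eqref{loglaw} fails for some ergodic translations of the torus \citep{GP10}.

\subsection{Exceptional sample sizes and exponents}

Both averages in Theorem \ref{th:main} are needed.

\begin{proposition}\label{pr:counter}
Let $d=1$, $x=0$ and $\psi(u)=\max(-3,\min(u,3))$, and let $k$ satisfy (H2). Each of the following occurs in some uncensored stationary ergodic model satisfying (H1)--(H4), \eqref{loglaw} and \eqref{dim} with $\alpha=s=1$.
\begin{itemize}
\item[(a)] There is a sequence $n_q\to\infty$ with $\liminf_q\Delta(n_q,n_q^{-\gamma})>0$ for every $\gamma\in\mathcal I$.
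\item[(b)] For a prescribed $\gamma_0\in\mathcal I$, $\liminf_n\Delta(n,n^{-\gamma_0})>0$.
\end{itemize}
\end{proposition}

\section{Proofs}\label{sec:proofs}

The letters $A$ and $c$ denote positive deterministic constants that may change from line to line. We take $h_0\le1$ with $S_{h_0}\subset\mathcal V$. Let $\mathcal A_i$ be generated by $(X_j,T_j,C_j)_{1\le j\le i}$ and $X_{i+1}$, so that $K_i$ is $\mathcal A_{i-1}$-measurable. On $\{X_i\in\mathcal V\}$ put
\[
\psi_i(t)=\frac{\delta_i\psi(T_i-t)}{\Gb(T_i)},\qquad \xi_i(t)=\psi_i(t)-\Psi(X_i,t),
\]
and set both to zero elsewhere. By (H1), (H3) and the independence of the censoring, the $\xi_i(t)$, $t\in\Theta$, are uniformly bounded martingale differences. Under (H4), $\E[\psi_i(\theta)^2\mid\mathcal A_{i-1}]=\MM(X_i)$ on $\{X_i\in\mathcal V\}$. For $h\le h_0$,
\begin{equation}\label{dec}
\Big|U_n(h,t)-W_n\Psi(x,t)-\sum_{i\le n}K_i\xi_i(t)\Big|\le A_0h^\alpha W_n+\|\psi\|_\infty E_n(h),
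\end{equation}
where $E_n(h)=\sum_{i\le n}K_i\delta_i|1/\Gb_n(Y_i)-1/\Gb(Y_i)|$.

We repeatedly use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $e^y$ with probability at most $e^{-y}$. We first prove four lemmas.

\begin{lemma}\label{le:chain}
Let $(\xi_i)$ be martingale differences for $(\mathcal A_i)$ with $|\xi_i|\le1$, and let $y\ge1$. With probability at least $1-Ae^{-y}$, for all $n\ge16$ and $h\le1$,
\[
\Big|\sum_{i\le n}K_i(h)\xi_i\Big|\le A\big(\sqrt{wW_n(h)}+w\big),\qquad w=y+\ell_n(h).
\]
\end{lemma}

\begin{proof}
The map $u\mapsto K_i(e^{-u})$ is Lipschitz, with a constant that depends only on $k$. For a dyadic interval $I\subset[0,\infty)$ of length $2^{-m}\le1$, let $K_{i,I}=\inf_{u\in I}K_i(e^{-u})$. Put $D_{i,I}=K_{i,I}$ if $m=0$, and $D_{i,I}=K_{i,I}-K_{i,I'}$ otherwise, where $I'$ is the parent of $I$. Then $0\le D_{i,I}\le A_12^{-m}$ for a constant $A_1$. If $I_m$ is the interval of length $2^{-m}$ containing $\log(1/h)$, then $\sum_mD_{i,I_m}=K_i(h)$.

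The variables $f_i=2^mD_{i,I}/A_1$ are predictable and satisfy $f_i^2\le f_i$. By Hoeffding's lemma, $\exp(\lambda\sum_{i\le n}f_i\xi_i-\frac{\lambda^2}2\sum_{i\le n}f_i)$ is a supermartingale. For $I\subset[j,j+1)$ and $\lambda=\pm2^{-q}$, $q\ge0$, apply Ville's inequality at the level
\[
y_{I,q}=y+m+2\log(j+1)+2\log(q+1).
\]
The failure probabilities sum to at most $Ae^{-y}$. Outside these events, for all $n$, $I$ and $q$,
\[
\Big|\sum_{i\le n}D_{i,I}\xi_i\Big|\le2^{-q-1}\sum_{i\le n}D_{i,I}+A_12^{q-m}y_{I,q}.
\]
Summing over $I=I_m$, $m\geq0$, gives $|\sum_{i\le n}K_i\xi_i|\le2^{-q-1}W_n+A2^qw$ for $q\le\log_2n$. Take $q=0$ if $W_n<w$. Otherwise choose $q$ with $2^q\le\sqrt{W_n/w}<2^{q+1}$.
\end{proof}

The Kaplan--Meier weights need a separate argument, because the $T_i$ are dependent and the risk set may be small near $\zeta$.

\begin{lemma}\label{le:km}
Assume (H1) and (H2), and write $\ell=\log\log n$.
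\begin{itemize}
\item[(i)] Almost surely, for all large $n$ and all $h\le h_0$, $E_n(h)\le A(\sqrt{\ell W_n(h)}+\ell)$.
\item[(ii)] $\max\{1/\Gb_n(Y_i):i\le n,\ Y_i\le\zeta\}=O_\PP(1)$. Along a deterministic sequence $(n,h)$ with $h\to0$ and $W_n(h)\to\infty$ in probability, $E_n(h)=o_\PP(\sqrt{W_n(h)})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathbb T=\{t\in\R:t\le\zeta\}$. The function $\Lambda=-\log\Gb$ defines an atomless measure on $\mathbb T$ of mass $\lambda_0=\log(1/g)$. We may assume $\lambda_0>0$. For $J\subset\mathbb T$ let
\[
c_n(J)=\#\{i\le n:\delta_i=0,\ Y_i\in J\},\qquad a_n(J)=\int_JR_n\,d\Lambda,\qquad M_n=c_n-a_n .
\]
Conditionally on $\mathcal X=\sigma((X_i,T_i)_{i\in\mathbb Z})$, the point process $c_n$ is simple and has compensator $a_n$. Put $I_n(t)=\int_{(-\infty,t)}\one\{R_n>0\}R_n^{-1}\,dM_n$.

At the censored observations below $t$, the values of $R_n$ are distinct and exceed $R_n(t)$. Since $0\le-\log(1-1/r)-1/r\le1/(r(r-1))$ for $r\ge2$, we get
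\begin{equation}\label{logkm}
|\log\Gb_n(t)-\log\Gb(t)|\le|I_n(t)|+1/R_n(t)\qquad(t\in\mathbb T,\ R_n(t)\ge1).
\end{equation}
At the $r$th largest observation $R_n\ge r$. As $0\le K_i\le1$, it follows that
\begin{equation}\label{rank}
\sum_{i\le n}K_iR_n(Y_i)^{-1/2}\le2\sqrt{W_n},\qquad \sum_{i\le n}K_iR_n(Y_i)^{-1}\le2+\log(1+W_n).
\end{equation}

\emph{Proof of (i).} Let $\mathcal J_m$, $m\ge0$, be nested partitions of $\mathbb T$ into $2^m$ intervals of equal $\Lambda$-mass. Given $\mathcal X$, the variable $\exp(\lambda c_n(J)-(e^\lambda-1)a_n(J))$ is a product of $n$ independent factors of mean one, hence a martingale in $n$. Take $\lambda=\pm2^{-q}$, so that $e^\lambda-1-\lambda\le\lambda^2$. By Ville's inequality and a union bound, there is an a.s.\ finite $y$ such that, for all $n$, $m$, $q\ge0$ and $J\in\mathcal J_m$,
\begin{equation}\label{km1}
|M_n(J)|\le2^{-q}a_n(J)+2^q\big(y+m+2\log(q+1)\big).
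\end{equation}
For $\rho=2^r$, $r\geq0$, let
\[
c^\rho(J)=\#\{i\ge1:\delta_i=0,\ Y_i\in J,\ R_i(Y_i)\le\rho\}.
\]
At each time $u$, at most $\rho$ indices $i$ satisfy both $Y_i\ge u$ and $R_i(u)\le\rho$. So this process has intensity at most $\rho\,d\Lambda$, and $\E\exp c^\rho(J)\le\exp(2\rho\Lambda(J))$. After enlarging $y$, for all $r$, $m$ and $J\in\mathcal J_m$,
\begin{equation}\label{km2}
c^\rho(J)\le2\rho\Lambda(J)+y+m+2\log(r+1).
\end{equation}

Let $n$ be so large that $\ell\ge\max(y,2)$. We claim that if $\ell\le\rho=2^r\le2n$ and $R_n\le\rho$ on an interval $I\subset\mathbb T$, then
\begin{equation}\label{km3}
|M_n(I)|\le A\sqrt{\rho\ell}.
\end{equation}
Choose $p$ with $2^p\le\sqrt{\rho/\ell}<2^{p+1}$. Split $I$ into at most two intervals from each $\mathcal J_m$, $m\le p$, and at most two pieces $I\cap J$ with $J\in\mathcal J_p$. For an interval of level $m$, \eqref{km1} with $q=p-\lfloor m/2\rfloor$ gives the bound $A(1+m)2^{-m/2}\sqrt{\rho\ell}$, which is summable in $m$. For a remaining piece, $a_n(I\cap J)\le\lambda_0\rho2^{-p}$ and $c_n(I\cap J)\le c^\rho(J)$. By \eqref{km2}, both are at most $A\sqrt{\rho\ell}$. This proves \eqref{km3}.

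Suppose that $t\in\mathbb T$ and $R_n(t)\ge\ell$. On the interval $\{u<t:\rho/2<R_n(u)\le\rho\}$, the function $1/R_n$ is monotone and at most $2/\rho$. Applying \eqref{km3} to its level sets shows that this interval contributes at most $A\sqrt{\ell/\rho}$ to $|I_n(t)|$. Summing over dyadic $\rho\ge R_n(t)$ and using \eqref{logkm},
\begin{equation}\label{km4}
|1/\Gb_n(t)-1/\Gb(t)|\le A\sqrt{\ell/R_n(t)} .
\end{equation}
Let $t_0=\max\{t:R_n(t)\ge\ell\}$. By \eqref{rank} and \eqref{km4}, the observations with $Y_i\le t_0$ contribute at most $A\sqrt{\ell W_n}$ to $E_n$.

Fewer than $\ell$ observations exceed $t_0$, and they contribute only if $t_0<\zeta$. In that case $\Gb_n(t_0+)\ge\Gb_n(t_0)/2\ge c$ by \eqref{km4}. While the risk set is nonempty, $R_n/\Gb_n$ is unchanged at a censored observation, and it drops by $1/\Gb_n(Y_i)$ at each uncensored one. Hence
\[
\sum_{i\le n:\,Y_i>t_0}\frac{\delta_i}{\Gb_n(Y_i)}\le\frac{R_n(t_0+)}{\Gb_n(t_0+)}\le A\ell .
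\]
Since $1/\Gb\le1/g$ on $\mathbb T$, (i) follows.

\emph{Proof of (ii).} Doob's inequality gives $\E\sup_{\mathbb T}I_n^2\le4\lambda_0$. With \eqref{logkm}, this proves the first assertion and shows that
\[
E_n\le O_\PP(1)\sum_{i\le n}K_i\big(|I_n(T_i)|+1/R_n(Y_i)\big).
\]
The terms $1/R_n(Y_i)$ are negligible by \eqref{rank}. Let $Q_n(u)=\#\{i\le n:T_i\ge u\}$. Given $\mathcal X$, $R_n(u)$ is binomial with parameters $Q_n(u)$ and $\Gb(u)$, so
\[
\E[\one\{R_n(u)>0\}/R_n(u)\mid\mathcal X]\le2/(gQ_n(u)).
\]
Given $\epsilon>0$, take $\zeta'<\zeta$ with $\Lambda(\zeta)-\Lambda(\zeta')\le\epsilon$. For $T_i\le\zeta$ the martingale isometry yields
\[
\E[I_n(T_i)^2\mid\mathcal X]\le\frac2g\Big(\frac{\lambda_0}{Q_n(\zeta')}+\frac\epsilon{Q_n(T_i)}\Big).
\]
The first bound in \eqref{rank} also holds with $Q_n(T_i)$ in place of $R_n(Y_i)$. Therefore
\[
W_n^{-1/2}\,\E\Big[\sum_{i\le n}K_i|I_n(T_i)|\;\Big|\;\mathcal X\Big]\le A\sqrt{W_n/Q_n(\zeta')}+A\sqrt\epsilon .
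\]
Now $Q_n(\zeta')/n\to\PP(T_1\ge\zeta')>0$ by ergodicity, while $\E W_n/n\le\mu(S_h)\to0$. As $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

The next lemma turns the coefficient $\kappa$ into a lower bound on the occupation count.

\begin{lemma}\label{le:occ}
Let $0<\kappa'<\kappa(x)$ and $0<\lambda\le1$. There are $m\ge1$, $r_0>0$ and a bounded nonnegative stationary ergodic sequence $(\chi_i)$ with $\E\chi_1>\kappa'$ such that, for each $r\le r_0$, almost surely for all $n$,
\[
L_n(r)\ge(1-\lambda/2)\,\mu(S_r)\sum_{i\le n}\chi_i-\Xi_r/\lambda .
\]
Here $\Xi_r\ge0$, $\E\Xi_r\le m$ and $\PP(\Xi_r>my)\le me^{-y}$ for $y>0$.
\end{lemma}

\begin{proof}
Let $\pi_i(r)=\PP(X_i\in S_r\mid\mathcal H_{i-m})$ and $\chi_i=\min\{A,\inf_{r\le r_0}\pi_i(r)/\mu(S_r)\}$. By monotone convergence, $\E\chi_1>\kappa'$ for suitable $m$, $A$ and $r_0$. Along each residue class modulo $m$, the exponential of the partial sums of $(1-e^{-\lambda})\pi_i(r)-\lambda\one\{X_i\in S_r\}$ is a supermartingale. Let $\Xi_r$ be the sum, over the $m$ classes, of the suprema of these partial sums, the empty sum included. Ville's inequality and $1-e^{-\lambda}\ge\lambda(1-\lambda/2)$ give the result.
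\end{proof}

The last lemma is the entropy inequality behind Theorem \ref{th:main}. It uses only stationarity.

\begin{lemma}\label{le:ent}
Let $V_n$ be the partial sums of a nonnegative integrable stationary sequence. For $a>0$ and $0<\eta\le1$,
\[
\sum_{n\ge1}\frac1n\,\PP\big(V_n\ge na,\ |V_{2n}-2V_n|>\eta V_n\big)\le\frac{100}{\eta^2}\log\Big(1+\frac{\E V_1}a\Big).
\]
\end{lemma}

\begin{proof}
Let $P=1+V_n/(na)$, $P'=1+(V_{2n}-V_n)/(na)$ and $\varphi(n)=\E\log P$. Jensen's inequality gives $0\le\varphi(n)\le\bar\varphi:=\log(1+\E V_1/a)$. Since $P$ and $P'$ have the same law,
\[
\varphi(2n)-\varphi(n)=\E\log\frac{P+P'}{2\sqrt{PP'}}\ge\frac12\,\E\Big[\Big(\frac{P-P'}{P+P'}\Big)^2\Big].
\]
On the event in the statement, $|P-P'|\ge\eta P/2$, and so $|P-P'|/(P+P')\ge\eta/5$. Its probability is therefore at most $50\eta^{-2}(\varphi(2n)-\varphi(n))$.

The function $n\log(1+y/n)$ increases in both $n$ and $y$, so $n\varphi(n)$ is nondecreasing. Comparing its values at $2n$ and $2n+1$ gives
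\[
\frac{\varphi(2n)}n\le\frac{\varphi(2n)}{2n}+\frac{\varphi(2n+1)}{2n+1}+\frac{\bar\varphi}{2n^2}.
\]
Consequently, for every $N$,
\[
\sum_{n=1}^N\frac{\varphi(2n)-\varphi(n)}n\le\sum_{m=N+1}^{2N+1}\frac{\varphi(m)}m+\bar\varphi\le2\bar\varphi .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:as}]
For each large integer $l$, apply Lemma \ref{le:chain} to a fixed multiple of $\xi_i(\theta\pm2^{-l})$, with $y=y_0+2\log l$. Almost surely, all these bounds hold for some finite $y_0$. Combine them with \eqref{dec} and Lemma \ref{le:km}(i). There are constants $A_2\geq1$ and $l_0$ such that, for all large $n$, all $l_0\le l\le\log_2n$ and all $h\le h_0$ with $W_n(h)\ge\ell_n(h)$,
\[
\pm\frac{U_n(h,\theta\pm2^{-l})}{W_n(h)}\le-\frac\Gamma2\,2^{-l}+e,\qquad e=A_0h^\alpha+A_2\sqrt{\ell_n(h)/W_n(h)} .
\]
Choose $l$ with $2e/\Gamma<2^{-l}\le4e/\Gamma$. We have $l\ge l_0$ if $h_0$ is small and $W_n(h)/\ell_n(h)$ exceeds a large constant. We have $l\le\log_2n$ for large $n$ because $e\ge n^{-1/2}$. The right side is then negative, so $|\wh\theta_n(h)-\theta|\le4e/\Gamma$.
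\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:as}]
Use Lemma \ref{le:occ} with $\lambda=1$. By the Borel--Cantelli lemma, $\Xi_{2^{-j}}=O(\log j)$ a.s. Take $r=2^{-j}\in(c_0h_n/2,c_0h_n]$. The ergodic theorem and doubling give, almost surely,
\[
W_n(h_n)\ge c_0L_n(r)\ge c\,n\mu(S_{h_n})-O(\log\log n).
\]
Now apply Theorem \ref{th:as}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:rate}]
(i)$\Rightarrow$(ii). Fix $0<\epsilon<2\alpha$. For small $r_0$, the event that $\tau_r\le r^{-s-\epsilon}$ for all $r\le r_0$ has probability above $1/2$. By the ergodic theorem, almost surely for large $n$, it holds for the sequence shifted by $i$ for at least $n/4$ indices $0\le i<n/2$. Let $r\le r_0$ with $r^{-s-\epsilon}\le n/2$. Each such index is followed within $r^{-s-\epsilon}$ steps by a visit to $S_r$, and one visit serves at most $r^{-s-\epsilon}$ indices. Hence $L_n(r)\ge nr^{s+\epsilon}/4$.

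For $h=n^{-1/(2\alpha+s)}$ and $r=c_0h$, this gives $W_n(h)\ge ch^{\epsilon-2\alpha}$. Theorem \ref{th:as} bounds the error by $Ah^{\alpha-\epsilon/2}\sqrt{\log\log n}$. Let $\epsilon\to0$.

(ii)$\Rightarrow$(iii). Take $\psi=\operatorname{sign}$. Then $\Psi(u,t)=f(u)-t$ near $(x,\theta)$, and (H1) and (H3) hold.

(iii)$\Rightarrow$(i). Suppose that (i) fails. Then for some $s'>s$, with positive probability, $\tau_{2^{-j}}>n_j:=\lceil2^{js'}\rceil$ for infinitely many $j$. Choose $\alpha\in(0,1)$ with $s+2\alpha<s'$. For independent fair signs $\omega_j$, let
\[
f_\omega(u)=\sum_{j\ge1}\omega_j2^{-j\alpha}\big(1-2^j\|u-x\|\big)_+ .
\]
This function is $\alpha$-H\"older, because $\sum_j2^{-j\alpha}\min(1,2^jt)\le At^\alpha$.

Fix the covariates and the errors. If $\tau_{2^{-j}}>n_j$, flipping $\omega_j$ leaves the first $n_j$ observations unchanged and moves $f_\omega(x)$ by $2^{1-j\alpha}$. With probability at least $1/2$ over the signs, the error at time $n_j$ is then at least $2^{-j\alpha}\ge n_j^{-\alpha/s'}$. By the reverse Fatou lemma and Fubini's theorem, there is a fixed $\omega$ for which this happens infinitely often with positive probability. This contradicts \eqref{exponent}.
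\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:crit}]
By stationarity, we may compute the statistic from observations $n+1,\dots,2n$. Primes denote quantities and sums based on these observations. Let $v=\max(1,\lceil V_n\rceil)$, which is integer valued and $\mathcal A_n$-measurable. The hypotheses give, in probability,
\[
v\to\infty,\qquad h^{2\alpha}v\to0,\qquad V'/v\to1,\qquad V'/v\le W'/v=O_\PP(1).
\]
The variable $B=v^{-1/2}\sum'K_i\xi_i(\theta)$ is a martingale sum. Its increments are bounded by $Av^{-1/2}$, and its predictable variation is
\[
v^{-1}\sum\nolimits'K_i^2\big(\MM(X_i)-\Psi(X_i,\theta)^2\big)\to\MM(x)\quad\text{in probability.}
\]
The martingale central limit theorem \citep[Corollary 3.1]{HH80} gives $B\toD\mathcal N(0,\MM(x))$.

Fix $u\in\R$ and let $t=\theta+u/\sqrt v$. This variable is $\mathcal A_n$-measurable, takes countably many values, and lies in $\Theta$ with probability tending to one. We work on that event. Since $\psi_i$ is bounded and monotone, on $\{K_i>0\}$ and for $i>n$,
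\[
\E[(\psi_i(t)-\psi_i(\theta))^2\mid\mathcal A_{i-1}]\le A|\Psi(X_i,t)-\Psi(X_i,\theta)|\le A\big(h^\alpha+|\Psi(x,t)|\big).
\]
The martingale $v^{-1/2}\sum'K_i(\xi_i(t)-\xi_i(\theta))$ thus has predictable variation $o_\PP(1)$, and it is $o_\PP(1)$ by Lenglart's inequality. Now \eqref{dec} and Lemma \ref{le:km}(ii) yield
\[
v^{-1/2}U'(h,\theta+u/\sqrt v)=B-\beta u+o_\PP(1),\qquad\beta=\Gamma W'/v .
\]
The left side is monotone in $u$ and $\beta$ is tight, so the expansion is uniform on compact sets. As $\beta\ge\Gamma-o_\PP(1)$, it follows that $\sqrt v(\wh\theta'-\theta)=B/\beta+o_\PP(1)$. Multiplying by $\beta\sqrt{v/V'}$ gives
\[
\Gamma W'(\wh\theta'-\theta)/\sqrt{V'}=B+o_\PP(1).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:all}]
Use Lemma \ref{le:occ} with $\kappa'=1-\epsilon$ and $\lambda=\epsilon$. Since $\E L_n(r)=n\mu(S_r)$, the mean ergodic theorem shows that, for large $n$ and all $r\le r_0$,
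\[
\E|L_n(r)-n\mu(S_r)|=2\,\E\big(n\mu(S_r)-L_n(r)\big)_+\le4\epsilon\,n\mu(S_r)+2m/\epsilon .
\]
For $j=1,2$ we have
\[
\sum_{i\le n}K_i^j(h)=-\int_0^1(k^j)'(t)L_n(th)\,dt,
\]
and $\E K_1^j(h)\asymp\mu(S_h)$ by doubling. Hence $W_n(h_n)$, $V_n(h_n)$ and $V_{2n}(h_n)$, divided by their expectations, tend to one in $L^1$. Proposition \ref{pr:crit} and Slutsky's lemma give both assertions.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
Write $h=n^{-\gamma}=e^{-u}$ and $q_\epsilon(u)=\PP(\tau_{e^{-u}}>e^{(s+\epsilon)u})$. In the coordinates $(n,u)$,
\begin{equation}\label{nu}
d\nu_N\asymp\frac1{\log N}\,\frac{du}{n\log n}\quad\text{on}\quad\{2\le n\le N,\ su<\log n<(s+2\alpha)u\}.
\end{equation}
In particular, $u$ has a density bounded by $A/\log N$ and supported in $[0,s^{-1}\log N]$.

(iii)$\Rightarrow$(ii). An empty window gives $Z_n=0$, so $\PP(L_n(h)=0)\le2\Delta(n,h)$.

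(ii)$\Rightarrow$(i). We may take $\epsilon<2\alpha$. If $su<\log n<(s+\epsilon)u$, then $\PP(L_n(h)=0)\ge q_\epsilon(u)$. The sum of $1/(n\log n)$ over these $n$ tends to $\log(1+\epsilon/s)>0$ as $u\to\infty$. Integrating \eqref{nu} over $u\le\log N/(s+\epsilon)$ proves (i).

(i)$\Rightarrow$(iii). For $0<\eta\le1$ let
\[
p_\eta(n,h)=\PP(h^{2\alpha}V_n>\eta)+\PP(V_n\le1/\eta)+\PP(|V_{2n}-2V_n|>\eta V_n).
\]
We first show that
\begin{equation}\label{avg}
\int p_\eta\,d\nu_N\to0 .
\end{equation}
For fixed $\gamma\in\mathcal I$, \eqref{dim} gives $h^{2\alpha}\E V_n\le n^{1-\gamma(s+2\alpha)+o(1)}\to0$. Markov's inequality and bounded convergence dispose of the first term.

Fix a small $\epsilon>0$ and set $a=h^{s+2\epsilon}$. Outside a set of $\nu_N$-measure at most $A\epsilon+o(1)$, we have $n\ge h^{-s-3\epsilon}$ and $u\ge u_0$, where the constant $u_0$ is as large as needed below. Let $r=c_0h$ and $l=\lceil r^{-s-\epsilon}\rceil\le n$, and cut $\lfloor n/l\rfloor$ blocks of length $l$ from the sample. Each block misses $S_r$ with probability at most $q=q_\epsilon(u+\log(1/c_0))$. By Markov's inequality, with probability at least $1-2q$, half of the blocks or more meet $S_r$. Then
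\[
V_n\ge\frac{c_0^2n}{4l}\ge na\ge h^{-\epsilon}>1/\eta .
\]
The $\nu_N$-average of $q$ tends to zero by (i) and the bound on the density of $u$.

It remains to treat the third term of $p_\eta$ on the event $\{V_n\ge na\}$. For $u\ge u_0$, \eqref{dim} gives $\E V_1\le h^{s-\epsilon}$, so $\log(1+\E V_1/a)\le4\epsilon u$. Apply Lemma \ref{le:ent} for each fixed $u$, and use $\log n>su$ in \eqref{nu}:
\[
\int_{\{u\ge u_0\}}\PP\big(V_n\ge na,\ |V_{2n}-2V_n|>\eta V_n\big)\,d\nu_N
\le\frac A{\log N}\int_0^{s^{-1}\log N}\frac{4\epsilon u}{\eta^2su}\,du\le\frac{A\epsilon}{\eta^2}.
\]
The constants $A$ do not depend on $\epsilon$. Letting $N\to\infty$ and then $\epsilon\to0$ proves \eqref{avg}.

Next we control $W_n/V_n$. Let
\[
D(n,h)=\E\log\frac{1+L_n(h)}{1+L_n(c_0h)}\ge0 .
\]
The function $F(u)=\log(1+L_n(e^{-u}))$ is nonincreasing with values in $[0,\log(1+n)]$. Hence $\int_0^\infty(F(u)-F(u+b))\,du\le b\log(1+n)$ for $b=\log(1/c_0)$. Since $d\gamma=du/\log n$, we get $\int D\,d\nu_N\le A_3$ for a constant $A_3$ and all $N$. Moreover $W_n\le L_n(h)$ and $V_n\ge c_0^2L_n(c_0h)$. So $W_n=O_\PP(1+V_n)$ along any sequence on which $D$ is bounded.

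Suppose that (iii) fails. Then there is $\epsilon_0>0$ with $\nu_N(\Delta\ge\epsilon_0)\ge\epsilon_0$ for infinitely many $N$. We also have $\nu_N(D>2A_3/\epsilon_0)\le\epsilon_0/2$. By \eqref{avg}, for each $j$ we can therefore find $n_j\ge j$ and $h_j=n_j^{-\gamma_j}$, $\gamma_j\in\mathcal I$, with
\[
\Delta(n_j,h_j)\ge\epsilon_0,\qquad D(n_j,h_j)\le2A_3/\epsilon_0,\qquad p_{1/j}(n_j,h_j)\le1/j .
\]
This sequence satisfies the hypotheses of Proposition \ref{pr:crit}. Thus $\Delta(n_j,h_j)\to0$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:ci}]
Both theorems obtain normality from Proposition \ref{pr:crit}. It is thus enough to prove that $\wh\sigma_n\to\sigma$ in probability under its hypotheses, and we keep the notation of its proof. By Lemma \ref{le:km}(ii) and the uniform continuity of $\psi^2$ and $\psi'$, replacing $\Gb_n$ by $\Gb$ and $\wh\theta_n$ by $\theta$ changes $\wh\MM_n$ and $\wh\Gamma_n$ by $o_\PP(1)$. We may then replace the summands by their conditional means, because the resulting martingale sums are $O_\PP(\sqrt v)=o_\PP(W')$.

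For $\wh\MM_n$ these means are $\MM(X_i)$, which tend to $\MM(x)$ uniformly on $\{K_i>0\}$. For $\wh\Gamma_n$ they differ from $(\Psi(X_i,\theta)-\Psi(X_i,\theta+\eta))/\eta$ by at most the modulus of continuity of $\psi'$ at $\eta$. Letting $h\to0$ and then $\eta\to0$ gives the limit $\Gamma$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:counter}]
We insert optionally stopped random walks into an i.i.d.\ design. The effect of optional stopping on a studentized sum is classical; see \citet[Remark 8]{DG11}.

\emph{Construction.} Let the $T_i$ be i.i.d.\ fair signs. A \emph{type} is a pair $\iota=(j,l)$ of integers. To it we attach
\[
b=\lceil\sqrt j\,\rceil,\quad p_\iota=2^{-j},\quad r_\iota=2^{-l},\quad m_\iota=2^{j-l+b},\quad M_\iota=2^{j-l+2b}.
\]
For (a), $j$ runs through the powers of $16$, and $l$ through the multiples of $b$ in $[j/4,j]$. For (b), $j$ runs through the integers and $l=\lceil\gamma_0j\rceil+l_0$, where $2^{1-l_0}\le c_0$. We keep only $j\ge j_0$, with $j_0$ so large that $l\le j$ and $\sum_\iota p_\iota M_\iota\le1/2$. List the types in order of nondecreasing $M_\iota$.

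Independently for each $t\in\mathbb Z$ and each type, and independently of $(T_i)$, we \emph{reserve} the interval $(t,t+M_\iota]$ with probability $p_\iota$. For such a reservation, let $\varsigma$ be the first $m\in[m_\iota,M_\iota]$ with
\[
T_{t+1}+\dots+T_{t+m}\ge z_\iota\sqrt m .
\]
Call the reservation \emph{successful} if there is such an $m$, and set $\varsigma=M_\iota$ otherwise. Along the list, $m_\iota\to\infty$ and $M_\iota/m_\iota\to\infty$. By Donsker's theorem and the law of the iterated logarithm for Brownian motion, we can let $z_\iota\to\infty$ so slowly that the probability of success tends to one.

At an unreserved time, let $X_i$ be an independent uniform variable on $[-1,1]$. A reserved time lies in finitely many reservations a.s. It is governed by the one whose type comes last in the list, with ties broken by the later start. For that reservation, put $X_i=r_\iota$ if $i\le t+\varsigma$, and $X_i=2$ otherwise.

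\emph{The assumptions.} The process is a factor of an i.i.d.\ sequence, hence stationary and ergodic. Also $T_i$ is independent of $\mathcal G_{i-1}$. So (H1)--(H4) hold, with $\theta=0$ and $Z_n=\sum_{i\le n}K_iT_i/\sqrt{V_n}$. Each $l$ occurs in a bounded number of types and $b=o(l)$, so
\[
r/2\le\mu(S_r)\le r+\sum_{r_\iota\le r}p_\iota M_\iota\le r^{1-o(1)} .
\]
This is \eqref{dim}. Unreserved times have frequency at least $1/2$ and carry i.i.d.\ uniform covariates. Thus \eqref{loglaw} follows from the Borel--Cantelli lemma along dyadic radii.

\emph{Failure of normality.} Along the sequences $(n,h)$ in question, we choose a type $\iota$ and a set of types $\mathcal E\ni\iota$ such that
\begin{equation}\label{choice}
\begin{gathered}
r_\iota\le c_0h,\qquad np_\iota\ge1,\qquad M_\iota=o(n),\qquad n\sum_{\iota'\in\mathcal E}p_{\iota'}=O(1),\\
nh+n\sum_{\iota'\notin\mathcal E,\ r_{\iota'}\le h}p_{\iota'}M_{\iota'}=O(m_\iota).
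\end{gathered}
\end{equation}
In (b), take the type with $2^j\le n<2^{j+1}$, and let $\mathcal E$ consist of all types with $r_{\iota'}\le h$. These have $j'\ge j-O(1)$, and \eqref{choice} follows.

In (a), take $n=2^j$ with $j=16^q$. Let $l$ be the least multiple of $b$ with $2^{-l}\le c_0h$, and let $\iota=(j,l)$ and $\mathcal E=\{(j,l),(j,l-b)\}$. Then $m_\iota>c_0nh$. For large $j$, the other types with $r_{\iota'}\le h$ are of two kinds. The types $(j,l+ib)$, $i\ge1$, contribute $m_\iota2^{-(i-1)b}$ each to the last line of \eqref{choice}. The types with $j'\ge16j$ contribute $o(1)$ in total. So \eqref{choice} holds again.

Consider the event that exactly one reservation of a type in $\mathcal E$ meets $[1,n]$, and that it has type $\iota$ and lies inside $[1,n]$. Its probability is at least
\[
(n-M_\iota)\,p_\iota\prod_{\iota'\in\mathcal E}(1-p_{\iota'})^{n+M_{\iota'}}\ge c>0 .
\]
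Condition on this event. The reservation meets one of higher priority with probability at most $2\sum_{M_{\iota'}\ge M_\iota}p_{\iota'}M_{\iota'}\to0$, and it is successful with probability tending to one. When it is successful and not overridden, it contributes at least $c_0z_\iota\sqrt\varsigma$ to $\sum K_iT_i$ and at most $\varsigma$ to $V_n$.

By \eqref{choice}, the times outside this reservation contribute $O(m_\iota)$ in expectation to $V_n$. Given all reservations, their contribution to $\sum K_iT_i$ is a martingale sum, so it is $O_\PP(\sqrt{m_\iota})$. Since $\varsigma\ge m_\iota$ and $z_\iota\to\infty$, we obtain $Z_n\to\infty$ in conditional probability. Hence $\liminf\PP(Z_n>z)\ge c$ for every $z$, and $\liminf\Delta(n,h)\ge c$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ait Hennani et al.(2019)]{ALO19} Ait Hennani, L., Lemdani, M. and Ould Sa\"id, E. (2019). Robust regression analysis for a censored response and functional regressors. \emph{J. Nonparametr. Stat.} 31, 221--243.

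\bibitem[Chaouch and Khardani(2015)]{CK15} Chaouch, M. and Khardani, S. (2015). Randomly censored quantile regression estimation using functional stationary ergodic data. \emph{J. Nonparametr. Stat.} 27, 65--87.

\bibitem[Chaouch, La\"ib and Ould Sa\"id(2016)]{CLO16} Chaouch, M., La\"ib, N. and Ould Sa\"id, E. (2016). Nonparametric $M$-estimation for right censored regression model with stationary ergodic data. arXiv:1605.00015.

\bibitem[Collomb and H\"ardle(1986)]{CH86} Collomb, G. and H\"ardle, W. (1986). Strong uniform convergence rates in robust nonparametric time series analysis and prediction. \emph{Stochastic Process. Appl.} 23, 77--89.

\bibitem[Delattre and Ga\"iffas(2011)]{DG11} Delattre, S. and Ga\"iffas, S. (2011). Nonparametric regression with martingale increment errors. \emph{Stochastic Process. Appl.} 121, 2899--2924. arXiv:1010.6209.

\bibitem[Dony and Einmahl(2009)]{DE09} Dony, J. and Einmahl, U. (2009). Uniform in bandwidth consistency of kernel regression estimators at a fixed point. In \emph{High Dimensional Probability V}, IMS, 308--325.

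\bibitem[El Ghouch and Van Keilegom(2008)]{EV08} El Ghouch, A. and Van Keilegom, I. (2008). Non-parametric regression with dependent censored data. \emph{Scand. J. Statist.} 35, 228--247.

\bibitem[Galatolo(2007)]{Ga07} Galatolo, S. (2007). Dimension and hitting time in rapidly mixing systems. \emph{Math. Res. Lett.} 14, 797--805. arXiv:math/0611911.

\bibitem[Galatolo and Peterlongo(2010)]{GP10} Galatolo, S. and Peterlongo, P. (2010). Long hitting time, slow decay of correlations and arithmetical properties. \emph{Discrete Contin. Dyn. Syst.} 27, 185--204. arXiv:0801.3109.

\bibitem[Gheriballah et al.(2013)]{GLS13} Gheriballah, A., Laksaci, A. and Sekkal, S. (2013). Nonparametric $M$-regression for functional ergodic data. \emph{Statist. Probab. Lett.} 83, 902--908.

\bibitem[Gill(1980)]{Gi80} Gill, R. D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematisch Centrum, Amsterdam.

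\bibitem[Guerre(2000)]{Gu00} Guerre, E. (2000). Design adaptive nearest neighbor regression estimation. \emph{J. Multivariate Anal.} 75, 219--244.

\bibitem[Hall and Heyde(1980)]{HH80} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[H\"ardle(1984)]{Ha84} H\"ardle, W. (1984). A law of the iterated logarithm for nonparametric regression function estimators. \emph{Ann. Statist.} 12, 624--635.

\bibitem[Howard et al.(2021)]{HRMS21} Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49, 1055--1080.

\bibitem[Jones et al.(1998)]{JKRW98} Jones, R. L., Kaufman, R., Rosenblatt, J. M. and Wierdl, M. (1998). Oscillation in ergodic theory. \emph{Ergodic Theory Dynam. Systems} 18, 889--935.

\bibitem[Lai and Wei(1982)]{LW82} Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.

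\bibitem[La\"ib and Louani(2010)]{LL10} La\"ib, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. \emph{J. Multivariate Anal.} 101, 2266--2281.

\bibitem[Mattila(1995)]{Ma95} Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

\bibitem[Tao(2016)]{Ta16} Tao, T. (2016). The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. \emph{Forum Math. Pi} 4, e8.

\bibitem[van de Geer(1995)]{vdG95} van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.

\bibitem[Yakowitz et al.(1999)]{YGKM99} Yakowitz, S., Gy\"orfi, L., Kieffer, J. and Morvai, G. (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. \emph{J. Multivariate Anal.} 71, 24--41.

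\end{thebibliography}

\end{document}
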